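# Optimal Deep Kernels for Two-Sample Tests at Every Depth, Width and Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to distinguish two distributions whose difference is a function of an unknown deep representation. The representation may have any number of fully connected, full-rank layers, of any widths and of smoothness at least two. The level of the test may be fixed or exponentially small. We find the exact minimax exponent, and attain it with a learned kernel that multiplies Gaussian kernels placed on the different layers. It can be optimal to learn a layer only coarsely, and to compensate with a short lengthscale on its input. For two layers this gives the product of a feature kernel and an input kernel, which Liu et al. (2020) proposed for other reasons. The matching lower bound applies to all tests. We also show that translation-invariant kernels can miss this structure even when they are tuned with knowledge of both distributions.

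## 1 Introduction

A two-sample test decides, from $n$ observations of each, whether distributions $P$ and $Q$ are equal. Suppose their densities on $[0,1]^d$ have smoothness $b$ and are $\varepsilon$ apart. Then about $\varepsilon^{-2-d/(2b)}$ observations are necessary, and a Gaussian kernel test needs no more (Ingster & Suslina, 2003; Arias-Castro et al., 2018; Li & Yuan, 2024). For large $d$ this is prohibitive.

Complex data often differ through a small number of features, which are not known in advance. Liu et al. (2020) therefore learn a network $\phi$ and test with the deep kernel
$$k(x,y)=\big[(1-\epsilon_0)\,\kappa(\phi(x),\phi(y))+\epsilon_0\big]\,\kappa_{\rm in}(x,y).\tag{1}$$
Here $\kappa$ and $\kappa_{\rm in}$ are Gaussian. The input factor $\kappa_{\rm in}$ is included to keep the test consistent and to help optimization. Their theory shows that kernel selection is consistent. It leaves open what learning a representation costs, how much of the representation is worth learning, and whether another kind of test could do better.

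We answer these questions when the difference of densities is a composition of smooth layers. The sample complexity is $\varepsilon^{-2-\tau/(2b)+o(1)}$, where $\tau$ is an explicit function of the widths, the smoothness of the layers, and the level.

The formula shows that a test has three ways to treat a layer. It can learn the layer and work with its output, or ignore it and work with its input. It can also learn just enough to locate the directions in which the layer is nearly constant, and pool data over short distances in those directions. This third option is implemented by a product of kernels, as in (1), and there are architectures for which it sets the minimax rate.

## 2 Two-Sample Tests with Deep Alternatives

**Two-sample testing.** We observe independent $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ on $[0,1]^d$. A test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $P=Q$. Integrals and $L^p$ norms refer to Lebesgue measure on the cube unless another domain is indicated.

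**Maximum mean discrepancy.** Let $P,Q$ have densities $p,q$, and write $f=p-q$. For a kernel $k$ with integral operator $T_k$, we have $\mathrm{MMD}^2=\langle f,T_kf\rangle$. Its usual unbiased estimator (Gretton et al., 2012) is
$$\widehat{\mathrm{MMD}}{}^2_u=\frac1{n(n-1)}\sum_{i\ne j}H_{ij},\qquad H_{ij}=k(X_i,X_j)+k(Y_i,Y_j)-k(X_i,Y_j)-k(Y_i,X_j).$$

**Deep alternatives.** Let $\|g\|_{C^\beta}$ be the largest of the sup norms of the derivatives of order less than $\beta$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder constants of those of order $\lceil\beta\rceil-1$. Thus $C^1$ means bounded and Lipschitz. We apply this norm to matrices entrywise.

Fix a depth $L\ge1$, widths $d=d_1\ge\dots\ge d_L=r\ge1$, smoothness indices $\beta_1,\dots,\beta_{L-1}\ge2$ and $b>0$, and a constant $R\ge2$. Let $\mathcal A(\varepsilon)$ consist of the pairs of densities with $\|p-q\|_1\ge\varepsilon$ that satisfy the following.

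- **(A)** $p,q\le R$ and $p-q=g\circ\phi_{L-1}\circ\dots\circ\phi_1$, where the *head* $g:\mathbb R^r\to\mathbb R$ has $\|g\|_{C^b}\le R$.
- **(B)** Each layer $\phi_i:\mathbb R^{d_i}\to\mathbb R^{d_{i+1}}$ has $|\phi_i(0)|\le R$ and $\|\nabla\phi_i\|_{C^{\beta_i-1}}\le R$.
- **(C)** Each Jacobian has full rank: $\nabla\phi_i\nabla\phi_i^{\mathsf T}\succeq R^{-2}I$ everywhere.

We write $\Phi_1(x)=x$ and $\Phi_{i+1}=\phi_i\circ\Phi_i$ for the features.

Fix $\alpha\in(0,\frac12]$ and $a\ge0$, and define the level $\alpha_\varepsilon$ by
$$\log(1/\alpha_\varepsilon)=\varepsilon^{-a/b}\log(1/\alpha).$$
The usual fixed level is the case $a=0$. Let $n^*(\varepsilon)$ be the least $n$ for which some test of level $\alpha_\varepsilon$ has power at least $0.9$ throughout $\mathcal A(\varepsilon)$. Constants implied by $\lesssim$ depend only on the fixed parameters.

**Relationship to earlier work.** Minimax theory for kernel tests has centred on ordinary smoothness classes, like our case $L=1$ (Li & Yuan, 2024; Schrab et al., 2023; Choi et al., 2026). Gerber et al. (2023) treat such classes at small error probabilities. Guarantees for neural network tests exploit data that lie near a manifold (Cheng & Cloninger, 2022; Wang et al., 2022), whereas our data may fill the cube. Domingo-Enrich & Mroueh (2021) separate fixed-kernel metrics from feature-learning metrics.

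Compositions are well studied in estimation (Juditsky et al., 2009; Schmidt-Hieber, 2020), and our model is adapted from that literature. The windows that Juditsky et al. align with the gradient of the inner function are an antecedent of our kernels. The trade-off between the number of linear spaces and their dimension is that of nonlinear Kolmogorov widths (Temlyakov, 1998). Our lower bound starts from Ingster's second-moment method. Its use of randomness at many scales is inspired by unpredictable paths (Benjamini et al., 1998; Arias-Castro et al., 2008).

## 3 Limits of Translation-Invariant Kernels

Kernel selection aims to maximize the ratio of $\mathrm{MMD}^2$ to the standard deviation of its estimator (Sutherland et al., 2017). Liu et al. argue by example that translation invariance limits this ratio when the local geometry of the data varies. One quadratic feature is enough to make the limitation polynomial.

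**Proposition 1.** *Let $L\ge2$. For every small $\varepsilon$ there is a pair in $\mathcal A(\varepsilon)$ such that, for every bounded translation-invariant kernel and every $n\ge2$,*
$$\mathrm{MMD}^2\lesssim n\,\varepsilon^{2+d/(2b)}\,\operatorname{Var}\big(\widehat{\mathrm{MMD}}{}^2_u\big)^{1/2}.$$

The kernel may depend on $P$ and $Q$. Even so, its signal stays below its noise until $n$ reaches the order needed with no structure at all. The proof is in Appendix A.5.

## 4 Learning Layered Kernels

**Form of the kernel.** Let $h=c\,\varepsilon^{1/b}$ for a small constant $c$. This is the resolution at which the head must be examined. Choose a learning budget $M=h^{-m}$, with $m\ge0$.

All possible features lie in a fixed cube. For each $i<L$ there is a set of $e^{O(M)}$ admissible layers that contains, for every admissible $\phi_i$, some $\hat\phi_i$ satisfying on that cube
$$\|\phi_i-\hat\phi_i\|_\infty\le\delta_i:=M^{-\beta_i/d_i},\qquad \|\nabla\phi_i-\nabla\hat\phi_i\|_\infty\lesssim\theta_i:=M^{-(\beta_i-1)/d_i}.\tag{2}$$
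The first bound is the entropy estimate for Hölder balls (Kolmogorov & Tikhomirov, 1959). The second follows from the interpolation inequality $\|\nabla u\|_\infty\lesssim\|u\|_\infty^{1-1/\beta}\|u\|_{C^\beta}^{1/\beta}$.

Put $e_i=d_i/\beta_i$. Layer $i$ is learned to precision $h$ exactly when $m\ge e_i$. Define
$$s_i(m)=\begin{cases}1-m(\beta_i-1)/d_i,& m<e_i,\\ 0,& m\ge e_i,\end{cases}\quad(i<L),\qquad s_L(m)=1.$$
Each choice of $\hat\phi_1,\dots,\hat\phi_{L-1}$ gives features $\hat\Phi_i$ and a *layered kernel*
$$k(x,y)=\prod_{i=1}^L\exp\Big(-\frac{|\hat\Phi_i(x)-\hat\Phi_i(y)|^2}{4\sigma_i^2}\Big),\qquad\sigma_i=h^{s_i(m)}.\tag{3}$$
Call this family $\mathcal K_m$. When $L=2$, (3) is (1) with $\epsilon_0=0$.

For a coarsely learned layer, $\sigma_i=h/\theta_i$. Over that distance the error $\phi_i-\hat\phi_i$ is constant to within $h$, so it hardly affects which points look alike.

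The kernel pools data over about $h^{-w(m)}$ thin curved patches, where
$$w(m)=\sum_{i=1}^L(d_i-d_{i+1})\max_{j\le i}s_j(m),\qquad d_{L+1}:=0.\tag{4}$$
This *effective width* falls from $d$ to $r$ as the budget grows.

**Learning the kernel.** We maximize a studentized estimate of $\mathrm{MMD}^2$, a form of the cross-MMD statistic of Shekhar et al. (2022). The threshold accounts for the maximization.

> **Algorithm 1: testing with a learned layered kernel**
>
> *Input:* samples of even size $n$, a finite family $\mathcal K$, and a level $\alpha'$.
>
> 1. For each $k\in\mathcal K$, form $W=\frac2n\sum_{i\le n/2}[k(X_i,\cdot)-k(Y_i,\cdot)]$.
> 2. For $j>n/2$, let $D_j=W(X_j)-W(Y_j)$. Set $S(k)=\sum_jD_j\big/(\sum_jD_j^2)^{1/2}$, with $0/0=0$.
> 3. Select $\hat k\in\arg\max_kS(k)$. Reject if $S(\hat k)>\sqrt{2\log(|\mathcal K|/\alpha')}$.

**Computation.** Step 3 searches exponentially many kernels. Our guarantees concern sample size, and assume that this optimization is solved.

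## 5 Theoretical Analysis

Testing over $N$ patches while searching $e^M$ kernels takes about $\varepsilon^{-2}(M+\sqrt{MN})$ samples. A budget of $\log(1/\alpha_\varepsilon)$ costs nothing extra, since the threshold already contains that term. This suggests the exponent
$$\tau=\min_{m\ge a}\big\{m+\max(m,\,w(m))\big\}.\tag{5}$$
The minimum is attained at $m=a$ or at one of the $e_i>a$. Our main result is that no test has a smaller exponent.

**Theorem 2.** *In the setting of Section 2, as $\varepsilon\to0$,*
$$n^*(\varepsilon)=\varepsilon^{-2-\tau/(2b)+o(1)}.$$
*More precisely:*

1. *Let $m$ attain (5). Algorithm 1 with $\mathcal K=\mathcal K_m$ and $\alpha'=\alpha_\varepsilon$ has level $\alpha_\varepsilon$. Its power is at least $0.9$ on $\mathcal A(\varepsilon)$ once $n\ge C\varepsilon^{-2-\tau/(2b)}$.*
2. *For every $\gamma>0$ and all small $\varepsilon$, no test of level $\alpha_\varepsilon$ has this power with $n\le\varepsilon^{-2-\tau/(2b)+\gamma}$.*
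3. *If $b\le1$, the same bounds on $n^*$ hold without assumption (C).*

At a fixed level, the minimax separation is therefore $n^{-2b/(4b+\tau)+o(1)}$. This is the classical rate with $\tau$ in place of the dimension. Evaluating (5) for two layers gives the following.

**Corollary 3.** *Let $L=2$, $\beta=\beta_1$ and $e=d/\beta$. At a fixed level,*
$$\tau=\min\{d,\ e+\max(e,r)\}.$$
*In particular, $\tau<d$ if and only if $r<d$ and $\beta>\max\{2,\,d/(d-r)\}$. If $0<a<e\le r$, then*
$$\tau=\min\Big\{e+r,\ \ a+d-\frac{a(\beta-1)(d-r)}{d}\Big\}.$$

The last expression comes from a kernel of the form (1) in which both lengthscales tend to zero. For $d=4$, $r=3$, $\beta=2$ and $a=1$, it gives $\tau=19/4$. The same analysis gives $5$ for either factor used alone.

With three layers, this effect appears at a fixed level. Take widths $(6,4,3)$ and $(\beta_1,\beta_2)=(6,2)$.

| $m$ | Strategy | $w(m)$ | $m+w(m)$ |
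|---|---|---|---|
| $0$ | learn nothing | $6$ | $6$ |
| $1$ | learn $\phi_1$ fully and $\phi_2$ coarsely | $15/4$ | $\mathbf{19/4}$ |
| $2$ | learn both layers fully | $3$ | $5$ |

Once the test has paid to learn $\phi_1$, a coarse version of $\phi_2$ comes at no further cost in the exponent. If either layer is replaced by a known coordinate projection, Corollary 3 gives exponent $4$. The lower bound must therefore use all layers together.

Finally, suppose that $a=0$, $b=1$ and $e_*:=\max_ie_i\ge r$. Then $n^*=\varepsilon^{-2-e_*+o(1)}$. This is the sample size needed to *estimate* such a composition in regression (Schmidt-Hieber, 2020), so the usual advantage of testing over estimation disappears.

## 6 Conclusions

For deep alternatives, learned Gaussian kernels attain the minimax exponent at every depth, width and level. The right amount of representation learning is given by (5). Kernel factors on earlier layers, such as the input factor in (1), let a test use features that it cannot afford to learn accurately.

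We have not treated hidden layers of smoothness below two, or rank-deficient layers when $b>1$. It also remains open whether the factor $\varepsilon^{o(1)}$ in the lower bound can be removed, and which rates are attainable in polynomial time.

## A Theoretical analysis

Appendix A.2 derives Theorem 2 from two propositions, which are proved in A.3 and A.4.

### A.1 Preliminaries

**Lemma 4.** *Algorithm 1 has level $\alpha'$. Suppose that $\alpha'\le\frac12$, that $p,q\le R$, and that a positive multiple $k$ of a member of $\mathcal K$ satisfies $0\preceq T_k\preceq I$ and $\iint k^2\le N$. Put $\mu=\langle f,T_kf\rangle$ and $u=\log(|\mathcal K|/\alpha')$. Then the power is at least $0.9$ whenever $n\mu\ge C_R(u+\sqrt{uN})$.*

*Proof.* If $P=Q$, the $D_j$ are independent and symmetric given the first half of the data. Conditioning also on their absolute values, Hoeffding's inequality gives $\Pr(S(k)>t)\le e^{-t^2/2}$, as in Efron (1969). A union bound gives the level.

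For the power, note that $S$ is unchanged by rescaling the kernel. Put $n'=n/2$. Since $\mathbb EW=T_kf$ and $\|T_kf\|_2^2\le\mu$,
$$\mathbb ED_j^2\le4R\,\mathbb E\|W\|_2^2\le v:=4R(\mu+2RN/n').$$
The conditional mean $\mathbb E[D_j\mid W]=\langle W,f\rangle$ has mean $\mu$ and variance at most $2R\mu/n'$. So the average $\bar D$ has mean $\mu$ and variance at most $2v/n'$.

By the inequalities of Chebyshev and Markov, with probability at least $0.9$ we have both $\bar D\ge\mu-\sqrt{40v/n'}$ and $\sum_jD_j^2\le20n'v$. Then $S(k)\ge\mu\sqrt{n'/(20v)}-\sqrt2$, provided the right side is positive. It exceeds $\sqrt{2u}$ when $C_R$ is large. ∎

**Lemma 5.** *Let $V_1,\dots,V_J$ be independent, centred random vectors in a Hilbert space. Suppose that, almost surely, $\|\sum_zt_zV_z\|^2\le\kappa\sum_zt_z^2$ for all real $t_z$. If $0\le\lambda\le1/(16\kappa)$, then*
$$\mathbb E\exp\Big(\lambda\Big\|\sum_zV_z\Big\|^2\Big)\le\exp\Big(16\lambda\,\mathbb E\Big\|\sum_zV_z\Big\|^2\Big).$$

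*Proof.* Let $G\preceq\kappa I$ be the real Gram matrix of the $V_z$. By symmetrization, the left side is at most $\mathbb E\exp(4\lambda\xi^{\mathsf T}G\xi)$, where $\xi$ consists of independent signs. We linearize with a standard Gaussian vector $\gamma$, as in Hsu et al. (2012):
$$\mathbb E_\xi e^{4\lambda\xi^{\mathsf T}G\xi}=\mathbb E_\gamma\mathbb E_\xi e^{\sqrt{8\lambda}\,\gamma^{\mathsf T}G^{1/2}\xi}\le\mathbb E_\gamma e^{4\lambda\gamma^{\mathsf T}G\gamma}=\det(I-8\lambda G)^{-1/2}\le e^{8\lambda\operatorname{tr}G}.$$
The trace is the sum of the independent variables $\|V_z\|^2\le\kappa$. Finish with $e^y\le1+2y$ on $[0,1]$ and $\sum_z\mathbb E\|V_z\|^2=\mathbb E\|\sum_zV_z\|^2$. ∎

**The exponent.** Let $e_*=\max_ie_i$, with $e_*=0$ if $L=1$. The function $w$ is nonincreasing and right-continuous. It is affine between consecutive values among $0,e_1,\dots,e_{L-1}$, and equals $r$ from $e_*$ on. If $m<e_i$, then $w(m)\ge d_is_i(m)>m$. Hence (5) is attained at $a$ or at some $e_i>a$.

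With $\tau'=\inf_{m\ge a}\{m+w(m)\}$, we also have
$$\tau\le\max\{\tau',\,2e_*,\,2a\}.\tag{6}$$
To see this, let $m_0=\max(a,e_*)$. If $m_0>r$, then $\tau\le2m_0$. Otherwise both minimizations can be restricted to $[a,m_0]$, where $w(m)\ge r\ge m$, and so $\tau=\tau'$.

### A.2 Main results

**Proposition 6.** *Let $m\ge0$, $N=h^{-w(m)}$ and $h=c\,\varepsilon^{1/b}$, with $c$ a small enough constant. Take any pair in $\mathcal A(\varepsilon)$, and build the kernel (3) from layers satisfying (2). Then*
$$\sup_x\int k(x,y)\,dy\lesssim1/N,\qquad\langle f,T_kf\rangle\gtrsim\varepsilon^2/N.$$
*If $b\le1$, then even without (C) these layers determine an orthogonal projection $\Pi$ of rank $O(N)$ with $\|\Pi f\|_2\ge\varepsilon/2$.*

**Proposition 7.** *There is $C_0$, depending only on the widths and smoothness indices, with the following property. Let $T=\tau'$, or let $L\ge2$ and $T=2e_*$. Fix $\eta\in(0,\frac14)$, let $h\to0$, and put $\varepsilon=h^{b+3\eta}/16$. There is a prior on functions $f$, with $(1+f,1)\in\mathcal A(\varepsilon)$, whose independent draws $f,f'$ satisfy*
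$$\log\mathbb E\,e^{n\langle f,f'\rangle}\le o(h^{-a})\qquad\text{for all }n\le h^{-2b-T/2+C_0\eta}.$$

*Proof of Theorem 2.* For part 1, multiply the kernel of Proposition 6 by a small constant times $N$. By Schur's test, its operator norm is then at most one. Because the kernel (3) takes values in $[0,1]$, the squared $L^2$ norm of the rescaled kernel is $O(N)$. Its squared MMD is $\gtrsim\varepsilon^2$.

Since $m\ge a$, we have $\log(|\mathcal K_m|/\alpha_\varepsilon)\lesssim M$. By Lemma 4, it suffices that $n$ exceed a constant times
$$\varepsilon^{-2}(M+\sqrt{MN})\asymp\varepsilon^{-2}h^{-\tau/2}.$$
Using the kernels of the projections $\Pi$ gives the upper bound in part 3.

For part 2, take the null hypothesis in which $P=Q$ is uniform. The likelihood ratio of a mixture of pairs $(1+f,1)$ has second moment $\mathbb E(1+\langle f,f'\rangle)^n$. By Cauchy–Schwarz, the average power of any test of level $\alpha_\varepsilon$ is at most
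$$\big(\alpha_\varepsilon\,\mathbb E e^{n\langle f,f'\rangle}\big)^{1/2}.$$
In Proposition 7 we have $\varepsilon\le h^b$, so $\alpha_\varepsilon\le2^{-h^{-a}}$. The average power is therefore at most $2^{-1/2}+o(1)<0.9$. As $\eta$ is arbitrary, $n^*\ge\varepsilon^{-2-T/(2b)+o(1)}$ for both values of $T$.

The same holds for $T=2a$, using the single alternative $f=2\varepsilon\cos(2\pi x_1)$, for which $\langle f,f\rangle=2\varepsilon^2$. Now apply (6). Dropping (C) only enlarges the class, which completes part 3. ∎

### A.3 Constructing powerful kernels

Let $\Lambda(x)=(\hat\Phi_i(x)/\sigma_i)_{i\le L}$, so that $k(x,y)=\exp(-|\Lambda(x)-\Lambda(y)|^2/4)$. Put $\bar\sigma_0=1$ and $\bar\sigma_i=\min_{j\le i}\sigma_j$. Then
$$N=\prod_{i=1}^L\bar\sigma_i^{-(d_i-d_{i+1})}=\prod_{i=1}^L(\bar\sigma_{i-1}/\bar\sigma_i)^{d_i}.$$
Constants in this section do not depend on $c$.

**Lemma 8.** *Under (B), the range of $\Lambda$ is covered by $O(N)$ unit cubes. Moreover, with $\ell=|\Lambda(x)-\Lambda(y)|$,*
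$$|\Phi_i(x)-\Phi_i(y)|\lesssim\bar\sigma_i(1+\ell)\qquad(i\le L).$$

*Proof.* Partition the input successively, at step $i$ according to the grid cube of side $\bar\sigma_i$ that contains $\hat\Phi_i(x)$. The layers are Lipschitz, so step $i$ splits each existing part into $O((\bar\sigma_{i-1}/\bar\sigma_i)^{d_i})$ parts. On each final part, $\Lambda$ varies by $O(1)$. This proves the first claim.

Let $\Delta_i=\Phi_i(x)-\Phi_i(y)$ and $\hat\Delta_i=\hat\Phi_i(x)-\hat\Phi_i(y)$. We show by induction that $|\Delta_i-\hat\Delta_i|\lesssim h(1+\ell)$. The case $i=1$ is trivial.

By (2), $\|\Phi_i-\hat\Phi_i\|_\infty\lesssim\sum_{j<i}\delta_j$. Compare the increments of $\phi_i$ between the true features and between the estimated features, by integrating $\nabla\phi_i$ along the two segments. Then add the increment of $\phi_i-\hat\phi_i$. Since $\nabla\phi_i$ is Lipschitz,
$$|\Delta_{i+1}-\hat\Delta_{i+1}|\lesssim|\Delta_i-\hat\Delta_i|+\sum_{j<i}\delta_j|\hat\Delta_i|+\min(\delta_i,\theta_i|\hat\Delta_i|).$$

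Every hidden layer $j$ has either $\delta_j\le h$ or $\theta_j\sigma_j=h$. As $|\hat\Delta_i|\le\sigma_i\ell$, the last term is at most $h(1+\ell)$. In both cases we also have $\delta_j\sigma_j\le h$, because $\sigma_j\le1$ and $\delta_j\le\theta_j$. Since $|\hat\Delta_i|\lesssim|\hat\Delta_j|\le\sigma_j\ell$ for $j<i$, the middle term is $O(h\ell)$. This completes the induction.

Because $h\le\sigma_j$, it follows that $|\Delta_j|\lesssim\sigma_j(1+\ell)$. Finally, $|\Delta_i|\lesssim|\Delta_j|$ for $j\le i$. ∎

**Lemma 9.** *Assume (B) and (C). For $i<L$, let $B_i\subset\mathbb R^{d_i}$ be a ball of radius $\varrho_i\lesssim1$. For every Borel set $E\subset\mathbb R^r$,*
$$\operatorname{vol}\{y:\Phi_i(y)\in B_i\text{ for }i<L,\ \Phi_L(y)\in E\}\lesssim\operatorname{vol}(E)\prod_{i<L}\varrho_i^{\,d_i-d_{i+1}}.$$

*Proof.* Fix a point $u_0$. Pair $\phi_i$ with the orthogonal projection onto $\ker\nabla\phi_i(u_0)$. By (B) and (C), the resulting map is uniformly bi-Lipschitz on a ball of constant radius about $u_0$. Covering $B_i$ by $O(1)$ such balls gives
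$$\operatorname{vol}(B_i\cap\phi_i^{-1}E')\lesssim\varrho_i^{\,d_i-d_{i+1}}\operatorname{vol}(E')$$
for every Borel set $E'$. Apply this for $i=L-1,\dots,1$. ∎

*Proof of Proposition 6.* By Lemmas 8 and 9, for $t\ge1$ the set $\{y:|\Lambda(x)-\Lambda(y)|\le t\}$ has volume $O(t^d/N)$. Summing against the Gaussian tail proves the first bound.

*Variation of $f$.* Divide the input into cubes of side $h_0=1/\lceil\varepsilon^{-1/b}\rceil$. Given $x$, let $Y$ be uniform on its cube, and put $\bar f(x)=\mathbb E|f(Y)|+\varepsilon$. Then $\int\bar f\le2\|f\|_1$.

The vector $V=(\Phi_L(Y)-\Phi_L(x))/h_0$ is bounded, and by Lemma 9 it has a bounded density. Let $\mathcal T$ be the Taylor polynomial at zero, of degree $\lceil b\rceil-1$, of $v\mapsto g(\Phi_L(x)+h_0v)$. Then $f(Y)=\mathcal T(V)+O(\varepsilon)$.

Consider polynomials of this degree whose largest coefficient has absolute value one. Within a fixed ball, the volume on which such a polynomial is smaller than $t$ in absolute value tends to zero with $t$, uniformly by compactness. Hence all coefficients of $\mathcal T$ are $\lesssim\mathbb E|\mathcal T(V)|\lesssim\bar f(x)$.

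Lemma 8 gives $|\Phi_L(x)-\Phi_L(y)|\lesssim c\,h_0(1+\ell)$. By Taylor's theorem and symmetry in $x$ and $y$,
$$|f(x)-f(y)|\lesssim c^{\min(b,1)}\min\{\bar f(x),\bar f(y)\}\,(1+\ell)^b.\tag{7}$$

*Size of the MMD.* Let $\gamma$ be the standard Gaussian density on the space containing the range of $\Lambda$, and set $G(z)=\int f(x)\gamma(z-\Lambda(x))\,dx$. Then $\langle f,T_kf\rangle$ is a constant multiple of $\int G^2$.

Let $X$ be uniform on the input cube and $U=\Lambda(X)+\xi$, where $\xi$ is an independent standard Gaussian. Let $X'$ be a conditionally independent copy of $X$ given $U$, and put $\xi'=U-\Lambda(X')$. Then $(X',\xi')$ has the same law as $(X,\xi)$, and $|\Lambda(X)-\Lambda(X')|\le2\max(|\xi|,|\xi'|)$. So (7) gives
$$\mathbb E|f(X)-f(X')|\lesssim c^{\min(b,1)}\,\mathbb E\big[\bar f(X)(1+2|\xi|)^b\big]\lesssim c^{\min(b,1)}\|f\|_1.$$
For small $c$, therefore,
$$\int|G|=\mathbb E\big|\mathbb E[f(X)\mid U]\big|\ge\|f\|_1-\mathbb E|f(X)-f(X')|\ge\tfrac12\|f\|_1.$$

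Choose a constant $t$ with $\Pr(|\xi|>t)\le\frac14$. At least $\frac14\|f\|_1$ of the mass of $|G|$ lies within distance $t$ of the range of $\Lambda$. That region has volume $O(N)$ by Lemma 8. Cauchy–Schwarz gives $\int G^2\gtrsim\varepsilon^2/N$.

*The case $b\le1$.* Let $\Pi$ average over the preimages under $\Lambda$ of unit grid cubes. Lemma 8, which does not use (C), shows that $\Pi$ has rank $O(N)$ and that $\|f-\Pi f\|_\infty\lesssim h^b$. For small $c$ we get $\|\Pi f\|_2\ge\|\Pi f\|_1\ge\varepsilon/2$. ∎

### A.4 Constructing hard alternatives

We perturb every layer at many scales. We then average out the perturbations in decreasing order of their number of coefficients, regardless of the layer they belong to. Each step will be controlled by one value of $m+w(m)$.

In this section, multiplicative constants may depend on $\eta$. Constants in exponents $O(\eta)$ depend only on the widths and smoothness indices. A quantity is *negligible* if it is uniformly $O(h^J)$ for every $J$.

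**The layers.** A *block* is a pair $B=(i,\rho)$ with
$$i<L,\qquad\rho\in\{1,h^\eta,h^{2\eta},\dots\},\qquad\rho^{\beta_i}\ge h^{1-2\eta}.$$
The number of blocks does not depend on $h$, and always $\rho\ge h^{1/\beta_i}\ge h^{1/2}$. Define the *size* $m_B$ of the block by $\rho^{d_i}=h^{m_B}$.

Let $\chi$ be smooth, equal to one on $[-1,1]^{d_i}$, and supported in $(-2,2)^{d_i}$. For $z\in\mathbb Z^{d_i}$, let $\omega_{B,z}$ be independent random affine functions on $\mathbb R^{d_i}$, whose coefficient vectors have a fixed smooth, compactly supported density. Set
$$\psi_i(u)=h^\eta\sum_{B=(i,\rho)}\rho^{\beta_i}\sum_z\chi(u/\rho-z)\,\omega_{B,z}(u/\rho-z),\qquad\phi_i(u)=(u_1+\psi_i(u),u_2,\dots,u_{d_{i+1}}).$$
For small $h$, every realization has the following properties.

- $\|\psi_i\|_{C^{\beta_i}}\lesssim h^\eta$, so (B) and (C) hold.
- Coordinates $2,\dots,d_i$ of $\Phi_i(x)$ are those of $x$. The first coordinate is $x_1+O(h^\eta)$, and its derivative in $x_1$ lies in $[\frac12,2]$.
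- Derivatives of $\psi_i$ of order $j\ge1$ are $O(h^{(1-j)/2})$.

**The head.** Given a set $\mathcal V\subset4\pi\mathbb Z^r\cap[1/h,2/h]^r$ and independent signs $\xi_\nu$, put
$$Z(v)=|\mathcal V|^{-1/2}\sum_{\nu\in\mathcal V}\xi_\nu e^{\mathrm i\nu\cdot v}.$$
We use two priors.

- *Prior I*, for $T=\tau'$, uses all these frequencies and all layers.
- *Prior II*, for $T=2e_*$, uses one frequency and one layer $i$ with $e_i=e_*$. The other layers have no blocks, and so are coordinate projections.

**Localization.** Let $\zeta\ge0$ be smooth and supported in $(-1,1)^{d_i}$, with $\sum_z\zeta(\cdot-z)=1$. A *colouring* selects, for each block, one residue class of $z$ modulo $4$, whose members we call *active*. Its amplitude is
$$A(x)=\prod_{B=(i,\rho)}\ \sum_{z\text{ active}}\zeta(\Phi_i(x)/\rho-z).$$
The amplitudes of the $O(1)$ colourings sum to one. Fix a colouring and condition on all inactive coefficients. Let $\mathbb E_B$ average over the active coefficients of $B$, and let $\mathbb E_{\mathcal B}$ do so for a set $\mathcal B$ of blocks.

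For active $z$, define the cell $C_{B,z}=\{x:\Phi_i(x)/\rho-z\in(-1,1)^{d_i}\}$. The cells of a block are disjoint, cover $\{A\ne0\}$, and have volume $O(h^{m_B})$. They depend only on the layers before $i$. On $C_{B,z}$, the only active function of $B$ that affects the features is $\omega_{B,z}$, and its cutoff $\chi$ equals one there.

A *weight* is either $t\equiv1$, or $t=\sum_zt_z1_{C_{B',z}}$ for some block $B'$ and constants $|t_z|\le1$. Write
$$F_\nu(x)=t(x)A(x)e^{\mathrm i\nu\cdot\Phi_L(x)}.$$

**Lemma 10.** *Let $B=(i,\rho)$ and $\sigma_B=h^{1-2\eta}\rho^{1-\beta_i}$. For any weight, $\mathbb E_BF_\nu(x)$ is negligible. If $|\Phi_i(x)-\Phi_i(y)|\ge\sigma_B$, then so is $\mathbb E_BF_\nu(x)\overline{F_\nu(y)}$.*

*Proof.* The coefficients of $B$ affect $F_\nu(x)$ only through the first coordinate $v$ of $\Phi_{i+1}(x)$. As a function of $v$, it has the form $A_0(v)e^{\mathrm i\nu_1\Psi(v)}$, where by the chain rule
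$$\tfrac12\le\Psi'\le2,\qquad|\Psi^{(j+1)}|+|A_0^{(j)}|\lesssim h^{-j/2}\quad(j\ge0).$$
The weight causes no discontinuity, since it only multiplies the bumps $\zeta$ by constants.

Let $\varpi$ be smooth, with bounded support and bounded derivatives, and let $\Delta\ge h^{1-\eta}$. Then
$$\int A_0(v)e^{\mathrm i\nu_1\Psi(v)}\,\varpi\Big(\frac{v-v_0}{\Delta}\Big)\frac{dv}{\Delta}\quad\text{is negligible.}\tag{8}$$
Indeed, $\nu_1\ge1/h$, so each integration by parts gains a factor $h(h^{-1/2}+\Delta^{-1})\lesssim h^\eta$.

We may assume that the points lie in cells of $B$, as the expressions otherwise vanish. Say $x\in C_{B,z}$. Varying the constant term of $\omega_{B,z}$ moves $v$ at speed $\Delta=h^\eta\rho^{\beta_i}\ge h^{1-\eta}$. So (8) proves the first claim. It also proves the second when $y$ lies in another cell, because $F_\nu(y)$ does not then change.

If $y\in C_{B,z}$, vary $\omega_{B,z}$ along the affine function that vanishes at $\Phi_i(y)/\rho-z$ and has unit gradient pointing towards $\Phi_i(x)/\rho-z$. This direction depends only on earlier layers, and its coefficient vector has norm between $1$ and $\sqrt{1+d}$. It leaves $F_\nu(y)$ unchanged and moves $v$ at speed
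$$h^\eta\rho^{\beta_i-1}|\Phi_i(x)-\Phi_i(y)|\ge h^{1-\eta}.$$
Apply (8) to the coefficient density on each line in this direction. ∎

Fix a real function $u$ on the cube with $|u|\le1$. For a set of blocks $\mathcal B$, define
$$\mathcal M_{\mathcal B}(t)=\mathbb E_{\mathcal B}\,\frac1{|\mathcal V|}\sum_\nu\Big|\int F_\nu u\Big|^2.$$

**Lemma 11.** *Up to a negligible term, $\mathcal M_{\mathcal B}(t)\lesssim v_{\mathcal B}\,\mathbb E_{\mathcal B}\int t^2$, where we may take*

- *$v_{\mathcal B}=h^{w(m+2d\eta)-O(\eta)}$ under Prior I, if $m\ge0$ and $\mathcal B$ contains every block of size greater than $m$;*
- *$v_{\mathcal B}=\sigma_B^{d_i}$ under Prior II, for any $B\in\mathcal B$.*

*Proof.* Consider Prior I, and put $m'=m+2d\eta$. For each layer $j$ with $m'<e_j$, take the largest $\rho\in\{1,h^\eta,\dots\}$ with $\rho<h^{m/d_j}$. Then $\rho\ge h^{m/d_j+\eta}$. Since $e_j(\beta_j+2)\le2d$, this gives $\rho^{\beta_j}\ge h^{1-2\eta}$. So $B^{(j)}=(j,\rho)$ is a block, it belongs to $\mathcal B$, and
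$$\sigma_{B^{(j)}}\le h^{s_j(m')-O(\eta)}.$$

Call $x,y$ *close* if $|\Phi_j(x)-\Phi_j(y)|<\sigma_{B^{(j)}}$ for all these $j$. Expand the square in $\mathcal M_{\mathcal B}(t)$ as a double integral. The event that closeness first fails at layer $j$ depends only on earlier layers. Its contribution is therefore negligible, by Lemma 10 applied to $B^{(j)}$.

Let $\mathcal D(v)=|\mathcal V|^{-1}\sum_\nu e^{\mathrm i\nu\cdot v}$. Using $2|t(x)t(y)|\le t(x)^2+t(y)^2$, the close pairs contribute at most
$$\mathbb E_{\mathcal B}\int t(x)^2\int1\{x,y\text{ close}\}\,\big|\mathcal D(\Phi_L(x)-\Phi_L(y))\big|\,dy\,dx.$$

For fixed $y_{r+1},\dots,y_d$, the map $(y_1,\dots,y_r)\mapsto\Phi_L(y)$ is injective, with Jacobian at least $\frac12$. The function $\mathcal D$ is a product of normalized Dirichlet kernels. So the integral over these $r$ coordinates is $O((h\log(1/h))^r)$.

Now take $i<L$ and $d_{i+1}<l\le d_i$. The coordinate $y_l$ is a coordinate of $\Phi_j(y)$ for every $j\le i$. Closeness thus confines it to an interval of length $\lesssim h^{\max_{j\le i}s_j(m')-O(\eta)}$. Multiplying these bounds gives the exponent (4).

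Under Prior II, define closeness using $B$ alone. Here $|\mathcal D|=1$ and $\Phi_i$ is a coordinate projection, so the inner integral is $O(\sigma_B^{d_i})$. ∎

**Lemma 12.** *For $C_0$ large enough, uniformly over $|u|\le1$ and $0\le s\le h^{-T/2+C_0\eta}$,*
$$\log\mathbb E\exp\Big(s\int\operatorname{Re}Z(\Phi_L)\,u\Big)\le o(h^{-a}).$$

*Proof.* By convexity it suffices to prove this for each colouring, with $A$ inserted in the integral and $s$ multiplied by the number of colourings. We absorb that constant into $s$. All bounds below are uniform in the coefficients held fixed.

Under Prior I, list the blocks of size greater than $a$. Under Prior II, list all blocks. Order the list $B_1,\dots,B_J$ by nonincreasing size, and put $\Gamma_j=\mathcal M_{\{B_1,\dots,B_j\}}(1)$. Thus $\Gamma_j=\mathbb E_{B_j}\Gamma_{j-1}$.

*One step.* For the block $B_j$, set
$$V_z=\int_{C_{B_j,z}}A\,e^{\mathrm i\nu\cdot\Phi_L}u.$$
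Regard $V_z$ as a vector in the Hilbert space of square-integrable functions of a uniform $\nu\in\mathcal V$ and the active coefficients of $B_1,\dots,B_{j-1}$. With the remaining blocks fixed, this vector depends only on $\omega_{B_j,z}$. So the $V_z$ are independent. Only polynomially many in $1/h$ can be nonzero, and their means are negligible by Lemma 10.

We have $\Gamma_{j-1}=\|\sum_zV_z\|^2$. If $\sum_zt_z^2=1$, then
$$\Big\|\sum_zt_zV_z\Big\|^2=\mathcal M_{\{B_1,\dots,B_{j-1}\}}(t),\qquad\int t^2\lesssim h^{m_{B_j}}.$$
Lemma 11 bounds this squared norm by $h^{T-O(\eta)}$, as follows.

- Under Prior I, put $m=m_{B_j}>a$. The bound is $h^{m+w(m+2d\eta)-O(\eta)}\le h^{\tau'-O(\eta)}$.
- Under Prior II, let $j\ge2$ and $B_j=(i,\rho)$. Using $B_{j-1}=(i,\rho h^\eta)$, the bound is $h^{d_i-O(\eta)}\rho^{(2-\beta_i)d_i}$. This is at most $h^{2e_*-O(\eta)}$, because $\beta_i\ge2$ and $\rho\ge h^{1/\beta_i}$.

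Up to a negligible term, $\Gamma_{j-1}\le2\|\sum_z(V_z-\mathbb E_{B_j}V_z)\|^2$. For large $C_0$ and any $0\le\lambda\lesssim s^2$, Lemma 5 applies to the centred vectors and gives
$$\mathbb E_{B_j}e^{\lambda\Gamma_{j-1}}\le e^{32\lambda\Gamma_j+o(1)}.\tag{9}$$

*Starting the recursion.* Under Prior I, averaging over the signs $\xi_\nu$ bounds the exponential by $e^{s^2\Gamma_0/2}$.

Under Prior II, absorb the single sign into $u$. The $V_z$ for $B_1$ are then complex numbers of modulus $\lesssim h^{m_{B_1}}\le h^{e_*-O(\eta)}$, so $s|V_z|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, independence, and the negligible means,
$$\mathbb E_{B_1}e^{s\operatorname{Re}\sum_zV_z}\le e^{s^2\Gamma_1+o(1)}.$$

*Ending the recursion.* Apply (9) to the remaining listed blocks. As $J$ is bounded, we reach $\exp(O(s^2)\Gamma_J+o(1))$. By Lemma 11, $\Gamma_J\lesssim h^{\tau'-a-O(\eta)}$ under Prior I, and $\Gamma_J\lesssim h^{d_i-O(\eta)}\le h^{2e_*-O(\eta)}$ under Prior II. In both cases $s^2\Gamma_J=o(h^{-a})$ for large $C_0$. ∎

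*Proof of Proposition 7.* The function $Z$ is periodic, and its gradient is at most polynomial in $1/h$. Hoeffding's inequality on a fine grid shows that the event $\mathcal E=\{\|Z\|_\infty\le h^{-\eta}\}$ has probability $1-o(1)$. Our prior is the law, conditional on $\mathcal E$, of
$$f=h^{b+2\eta}\Big(\operatorname{Re}Z(\Phi_L)-\int\operatorname{Re}Z(\Phi_L)\Big).$$

On $\mathcal E$, Bernstein's inequality for trigonometric polynomials gives $\|Z\|_{C^b}\lesssim h^{-b-\eta}$. Also $\int f=0$ and $\|f\|_\infty\le2h^{b+\eta}$. So (A) holds for small $h$.

For uniform $X$, the density of $\Phi_L(X)$ is at least $\frac12$ on $[\frac14,\frac34]\times[0,1]^{r-1}$. On this box, $\operatorname{Re}Z$ has mean zero and mean square $\frac12$. Hence $\|f\|_2^2\ge h^{2b+4\eta}/8$, and
$$\|f\|_1\ge\|f\|_2^2/\|f\|_\infty\ge h^{b+3\eta}/16=\varepsilon.$$

Finally, fix $f'$ in the support of the prior. Since $\int f'=0$,
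$$n\langle f,f'\rangle=s\int\operatorname{Re}Z(\Phi_L)\,u,\qquad u=\frac{f'}{2h^{b+\eta}},\qquad s=2nh^{2b+3\eta}\le nh^{2b}.$$
Lemma 12 applies. Conditioning on $\mathcal E$ multiplies the bound on the expectation by at most $1/\Pr(\mathcal E)=1+o(1)$. ∎

### A.5 Remaining proof

*Proof of Proposition 1.* On the cube, let $F(x)=x_1+c_1\sum_l(x_l+x_l^2)$. Extend $F$ to $\mathbb R^d$ by cutting off the sum smoothly. Take $\phi_1=(F,x_2,\dots,x_{d_2})$, and let the other layers be coordinate projections. For a small constant $c_1>0$, (B) and (C) hold.

Let $\chi_0\ge0$ be smooth and supported in $(-c_1/2,c_1/2)$, with $\chi_0(0)=1$. Take $q=1$ and $p=1+f$, where
$$f=C_1\varepsilon\,\chi_0(F)\cos(F/h+\vartheta),\qquad h=C_2\varepsilon^{1/b}.$$
Adding $\pi$ to $\vartheta$ reverses the sign of $f$, so some $\vartheta$ gives $\int f=0$. By $|\cos|\ge\cos^2$ and the Riemann–Lebesgue lemma, $\|f\|_1\ge\varepsilon$ when $C_1$ is large and $\varepsilon$ is small. A large $C_2$ then ensures (A).

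Extend $f$ by zero outside the cube. It is supported in $[0,\frac12]^d$. On the cube, $\chi_0(F)$ agrees with a fixed smooth, compactly supported function, which has an integrable Fourier transform. So the Fourier transform $\hat f$ is $\varepsilon$ times a mixture, of bounded total mass, of products of $d$ integrals
$$\int_0^1e^{\mathrm i(\pm c_1x^2/h+\lambda x)}\,dx.$$
By van der Corput's lemma, each is $O(\sqrt h)$ uniformly in $\lambda$. Thus $\|\hat f\|_\infty\lesssim\varepsilon h^{d/2}$.

Let $\bar k$ be $k$ centred in both arguments under the uniform distribution. Let $z,z'$ be independent and uniform on $[0,\frac12]^d$. The translate $f_z=f(\cdot-z)$ is supported in the cube and has mean zero. Translation invariance therefore gives
$$\mathrm{MMD}^2=\langle\bar k,\ \mathbb E f_z\otimes f_z\rangle\le\|\bar k\|_2\big(\mathbb E\langle f_z,f_{z'}\rangle^2\big)^{1/2}.$$
As $z-z'$ has a bounded density, Plancherel's theorem yields
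$$\mathbb E\langle f_z,f_{z'}\rangle^2\lesssim\int_{\mathbb R^d}|\hat f|^4\lesssim\|\hat f\|_\infty^2\|f\|_2^2\lesssim\varepsilon^4h^d.$$

The variance of a $U$-statistic of order two is at least $2\operatorname{Var}(H_{12})/(n(n-1))$ (Serfling, 1980, Section 5.2.1). In the orthogonal decomposition of $H_{12}$ over its four independent arguments, $\bar k(Y_1,Y_2)$ is one component. So $\operatorname{Var}(H_{12})\ge\|\bar k\|_2^2$, and
$$\mathrm{MMD}^2\lesssim n\,\varepsilon^2h^{d/2}\operatorname{Var}\big(\widehat{\mathrm{MMD}}{}^2_u\big)^{1/2}.$$
Substituting $h=C_2\varepsilon^{1/b}$ completes the proof. ∎
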